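# Minimum MSE and Threshold SNR for Coherent DOAs Estimation with Large Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit Ziv-Zakai bound (ZZB) of Zhang, Shi and Gu for direction-of-arrival (DOA) estimation meets the Cramér-Rao bound (CRB) at a lower signal-to-noise ratio (SNR) when the sources are coherent or more numerous. We ask whether the minimum mean square error (MMSE) of the ordered DOAs does the same. We consider a fixed number of Gaussian sources with arbitrary covariance, a known noise power, and a uniform prior that avoids endfire. The uniform linear array has $M\to\infty$ sensors, there are $T\gtrsim\ln M$ snapshots, and the SNRs are of order $M^{-1}\sqrt{\ln M/T}$. Away from its jumps, the limiting MMSE is shown to be a staircase whose levels are conditional variances of order statistics. Under a fixed minimum separation, we also obtain the exact exponent of the MMSE in the transition region and the sharp threshold at which it meets the CRB. For given source powers, incoherent sources are the worst case for the staircase, the exponent and the CRB. For $K$ separated sources of equal power and $T\gg\ln M$, full coherence lowers the threshold by the factor $\sqrt{2K-1}$. In contrast with the ZZB prediction, a single incoherent source among them removes the whole gain.

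## I. Introduction

Multipath propagation makes coherent sources common in direction-of-arrival (DOA) estimation. They are usually regarded as a nuisance, since they defeat plain subspace methods [1]. Their effect on the threshold signal-to-noise ratio (SNR), below which the best attainable mean square error (MSE) departs from the Cramér-Rao bound (CRB), is less well understood.

The Ziv-Zakai bound (ZZB) [2]–[4] is a standard tool for locating this threshold. Zhang, Shi and Gu [5] gave an explicit ZZB for hybrid coherent/incoherent sources, using order statistics to account for permutation ambiguity. Their expression has two striking features: its threshold moves down when the sources become coherent, and it also moves down when sources are added. This paper asks whether these are features of the minimum MSE (MMSE) or only of the bound.

Later work has not addressed this question, to our knowledge. A rigorous two-term ZZB for uncorrelated targets is given in [6], and an ordered ZZB-type benchmark for line spectra in [7]. The order of the MMSE within a cluster of close sources is determined in [8]. Threshold analyses based on outlier or resolution probabilities [9]–[11] approximate the behavior of particular estimators. Sharp threshold exponents are classical for one parameter of a known waveform [12], [13]. Support recovery bounds [14], [15] cover several sources, but concern exact recovery on a grid. Three difficulties remain:

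- A binary test compares two configurations, whereas each lost source can be confused with about $M$ beams.
- Any subset of a coherent group can be lost, while the rest of the group acts as a noisy reference signal for it.
- A lost source changes the ranks of the located sources, so the ordered MSE is not a sum of single source errors.

In this paper, we determine the MMSE in the large array regime of Assumptions 1–3 below. Theorem 1 identifies which sources can be located and gives the resulting MMSE plateau. For separated sources, Theorem 2 gives the exponent in the transition region, and Theorem 3 gives the threshold of the asymptotic region. The estimators that attain these limits do not use the source covariance. Theorem 4 shows that correlation never hurts in this regime, and that additional incoherent sources never improve the exponent. For separated sources and $T\gg\ln M$, the threshold is

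$$\min_k\Big\{G_{kk}^2+2\sum_{l\ne k}|G_{kl}|^2\Big\}=\frac{12\ln M}{T},\tag{1}$$

where $G$ is $M$ times the source covariance divided by the noise power. The ZZB of [5] places it at $\sum_{k,l}|G_{kl}|^2=8\ln M/T$.

Several ideas are borrowed. The exponent has the form of Gallager's multiple access exponent [16], and the main estimator resembles a universal decoder [17]. The analogy between sparse recovery and multiple access appears in [15]. The converse uses a truncated second moment, as in channel resolvability [18]. MMSE staircases were found for planted subgraphs in [19], and our comparison of maximizers follows Topkis [20]. For $K=1$, the constant in (1) corresponds to the classical orthogonal signaling calculation [12].

Table I lists the notation. Section II gives the model, and Section III collects preliminaries. Section IV states the results, Section V compares them with the explicit ZZB, and Section VI concludes. The longer proofs are in the appendices.

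**Table I. List of notations**

| Notation | Description |
|---|---|
| $[K]$ | $\{1,\dots,K\}$ |
| $C_S$, $y_S$ | Principal submatrix and subvector indexed by $S$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Operator and Frobenius norms |
| $u^+$ | $\max(u,0)$ |
| $\phi$ | Standard complex Gaussian density |
| $\mathrm{KL}(C,P)$ | Kullback-Leibler divergence of $\mathcal{CN}(0,C)$ from $\mathcal{CN}(0,P)$ |
| $D(C)$ | $\mathrm{KL}(C,I)=\mathrm{Tr}(C-I)-\ln\det C$ |
| $\ell$, $\tau$ | $\ln M$ and $T/\ln M$ |

## II. Signal Model, MMSE and CRB

A uniform linear array of $M$ sensors with half-wavelength spacing observes $X=[x(1),\dots,x(T)]$, where

$$x(t)=\sum_{k=1}^K a(\theta_k)s_k(t)+n(t),\qquad [a(\alpha)]_m=e^{-\mathrm i\pi(m-\frac{M+1}2)\sin\alpha}.$$

The phase reference is thus the array center. The noise power is known and normalized to one.

**Assumption 1.** The vectors $s(t)\sim\mathcal{CN}(0,\Sigma)$ and $n(t)\sim\mathcal{CN}(0,I_M)$, $t=1,\dots,T$, are mutually independent and independent of $\theta$. The matrix $\Sigma$ may be singular.

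**Assumption 2.** The vector $\theta$ is uniform on the part of $[\vartheta_{\min},\vartheta_{\max}]^K$ where $|\theta_k-\theta_l|\ge\Delta$ for all $k\ne l$. Here $-\pi/2<\vartheta_{\min}<\vartheta_{\max}<\pi/2$ and $0\le(K-1)\Delta<\zeta=\vartheta_{\max}-\vartheta_{\min}$.

**Assumption 3.** As $M\to\infty$, the number $K$ and the prior are fixed, while $T$ and $G=M\Sigma$ may vary. The ratio $\tau=T/\ln M$ is bounded away from zero, and every $\tau G_{kk}^2$ is bounded away from zero and infinity.

These assumptions hold throughout. The hybrid model of [5] has one rank-one block of size $L$ in $\Sigma$ and is otherwise diagonal. That paper takes $\Delta=0$ in its derivation and imposes a positive separation in its simulations. Assumption 3 allows both $T\asymp\ln M$ and $T\asymp M$.

Put $b=a/\sqrt M$, $B(\theta)=[b(\theta_1),\dots,b(\theta_K)]$ and $P=I_K+G$. The array covariance is $R=I+BGB^{\mathrm H}$, and $\hat R=XX^{\mathrm H}/T$. As in [5], the true and estimated DOAs are ordered before they are compared. The conditional mean of an ordered vector is itself ordered, so the smallest attainable MSE is

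$$\mathrm{MMSE}=\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Var}(\theta_{(k)}\mid X).$$

This minimum includes estimators that know $\Sigma$. Finally, we set

$$\mathrm{CRB}=\frac1K\,\mathbb E\,\mathrm{Tr}\,J^{-1}(\theta),\qquad J_{kl}=T\,\mathrm{Tr}\Big(R^{-1}\frac{\partial R}{\partial\theta_k}R^{-1}\frac{\partial R}{\partial\theta_l}\Big).$$

## III. Preliminaries

### A. Nearly Orthogonal Steering Vectors

With $u=(\sin\alpha-\sin\alpha')/2$, the beampattern is

$$\chi(\alpha,\alpha')=b(\alpha)^{\mathrm H}b(\alpha')=\frac{\sin M\pi u}{M\sin\pi u}.$$

On any compact interval avoiding endfire,

$$\|b^{(i)}(\alpha)\|=O(M^i),\qquad 1-\chi(\alpha,\alpha')^2\ge c\min\{1,M^2(\alpha-\alpha')^2\}.\tag{2}$$

When $|\alpha-\alpha'|$ is bounded below, $\chi=O(1/M)$ and its first derivatives are $O(1)$.

The Montgomery-Vaughan inequality [21] states that, for reals $u_r$ that are $\delta$-separated modulo one and any complex $z_r$,

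$$\Big|\sum_{r\ne s}\frac{z_r\bar z_s}{\sin\pi(u_r-u_s)}\Big|\le\delta^{-1}\sum_r|z_r|^2.$$

Apply it to each of the two exponentials in $\sin M\pi u$. For any number of angles in the field of view with spacing at least $d$, the normalized steering matrix then satisfies

$$\|B^{\mathrm H}B-I\|=O\big(1/(Md)\big).\tag{3}$$

When this quantity is small, the *orthonormalization* $B(B^{\mathrm H}B)^{-1/2}$ differs from $B$ by $O(1/(Md))$.

### B. Regular Covariance Matrices

Call a positive definite matrix $C$ of size at most $2K$ *regular* if $C-I=O(\tau^{-1/2})$ and $C^{-1}=O(1)$. Since $\tau$ is bounded below, inspection of the eigenvalues shows that this is equivalent to $\tau D(C)=O(1)$.

The matrix $P$ is regular. Regularity is preserved by compression to a subspace, by convex combination, and by forming $C_1^{1/2}C_2C_1^{1/2}$. The gradient of $D$ vanishes at $I$, so regular matrices satisfy

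$$|\tau D(C)-\tau D(C')|=O\big(\sqrt\tau\,\|C-C'\|\big).\tag{4}$$

A Hermitian form $y^{\mathrm H}Wy$ has variance $\mathrm{Tr}\{(WC)^2\}$ under $\mathcal{CN}(0,C)$. Hence the $T$-snapshot log-likelihood ratio of two regular covariances has variance $O(T/\tau)=O(\ell)$ under any regular covariance.

### C. Two Set Functions

For $S\subseteq[K]$ and nonempty $A\subseteq[K]$, define

$$F_C(S)=\tau D(C_S)-|S|,\qquad F_C(\emptyset)=0,\tag{5}$$

$$E_A(\rho)=\ln\det\frac{I+\rho P_A}{1+\rho}+\rho\ln\det\frac{\rho I+(P^{-1})_A}{1+\rho},\tag{6}$$

$$\mathcal E_A=\max_{0\le\rho\le1}\{\tau E_A(\rho)-\rho|A|\},\qquad \mathcal E=\min_{A\ne\emptyset}\mathcal E_A.\tag{7}$$

In units of $\ln M$, $F_P(S)$ is the evidence for the sources in $S$ minus the cost of searching for them. As a function of $P$, (6) is smooth with zero gradient at $I$. Thus $\tau E_A(\rho)$ also obeys an estimate of the form (4), uniformly in $\rho\in[0,1]$.

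**Property 1.** *Let $S=[K]\setminus A$, and let $p$ be the density of $\mathcal{CN}(0,P)$. For each $\rho$ in a neighborhood of $[0,1]$, there is a zero-mean Gaussian density $q_\rho$ such that, for all $y$,*

$$\ln\frac{q_\rho(y)}{p(y)}+\rho\ln\frac{q_\rho(y_A\mid y_S)}{\phi(y_A)}=E_A(\rho).\tag{8}$$

*Moreover, $\mathcal E_A=O(1)$ and*

$$\mathcal E_A=\min_{C\succ0}\Big\{\tau\,\mathrm{KL}(C,P)+\big(F_C([K])-F_C(S)\big)^+\Big\},\tag{9}$$

*where the minimum is attained at a regular $C$.*

*Proof.* Let $H=P^{-1}$, and let $\Pi_A$ be the coordinate projection onto $A$. Completing the square gives

$$y^{\mathrm H}(H+\rho\Pi_A)y=y_S^{\mathrm H}H_1y_S+(1+\rho)(y_A-Qy_S)^{\mathrm H}H_2(y_A-Qy_S)$$

for some matrix $Q$. Here $H_2=(H_A+\rho I)/(1+\rho)$, and $H_1$ is the Schur complement of the $A$ block in $H+\rho\Pi_A$.

Under $q_\rho$, let $y_S\sim\mathcal{CN}(0,H_1^{-1})$ and $y_A\mid y_S\sim\mathcal{CN}(Qy_S,H_2^{-1})$. The quadratic terms in (8) cancel and leave $\ln\det P+\ln\det H_1+(1+\rho)\ln\det H_2$. This equals (6), because

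$$\det P\,\det H_1\,\det(H_A+\rho I)=\det(I+\rho P_A).$$

Average (8) under any $\mathcal{CN}(0,C)$. The marginal and conditional divergences from $q_\rho$ are nonnegative, and they enter with weights $1$ and $1+\rho$. Therefore

$$E_A(\rho)\le\mathrm{KL}(C,P)+\rho\big(D(C)-D(C_S)\big),$$

with equality when $C$ is the covariance of $q_\rho$. This proves "$\le$" in (9). Taking $C=P$ gives $\mathcal E_A\le\tau D(P)=O(1)$.

Now let $\rho$ attain the maximum in (7), and let $C$ be the covariance of $q_\rho$. The last display is then a tangent line to $E_A$. Hence the objective in (7) has derivative $g=F_C([K])-F_C(S)$ at $\rho$. Optimality on $[0,1]$ gives $\rho g=g^+$, which proves equality in (9). Finally, $\tau D(P^{-1/2}CP^{-1/2})\le\mathcal E_A=O(1)$, so $C$ is regular. ∎

## IV. Derivation of MMSE for DOAs Estimation

### A. Plateaus of the Ordered MMSE

If $j$ DOAs are known and nothing is observed about the others, the MMSE is

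$$V_j=\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Var}(\theta_{(k)}\mid\theta_1,\dots,\theta_j),\qquad V_0\ge V_1\ge\dots\ge V_K=0.$$

**Theorem 1.** *Let $\Delta\ge0$. Suppose that, for a fixed set $S^*$ and some $\varepsilon>0$, we have $F_P(S^*)\ge F_P(S)+\varepsilon$ for all $S\ne S^*$ and all large $M$. Then*

$$\mathrm{MMSE}\to V_{|S^*|}.$$

The proof is in Appendices A and B. The sources in $S^*$ can be located, while the data are asymptotically useless for the remaining ones. For independent DOAs, the levels are explicit.

**Property 2.** *Let $\Delta=0$, and let $n_0\sim\mathrm{Bin}(j,u)$ and $n_1,n_2\sim\mathrm{Bin}(K-j,u)$ be independent. Then*

$$V_j=\frac{\zeta^2}K\int_0^1u\,\mathbb E\,\frac{(n_2-n_1)^+(n_2-n_1+1)}{n_0+n_2+1}\,du.\tag{10}$$

*Proof.* Rescale the field of view to $[0,1]$. Obtain $\theta'$ from $\theta$ by redrawing its last $K-j$ entries. Let $N(s)$ and $N'(s)$ count the entries of $\theta$ and $\theta'$ in $[0,s]$. Exactly $(N(s)-N'(t))^+$ indices $k$ satisfy both $\theta_{(k)}\le s$ and $\theta'_{(k)}>t$. By symmetry,

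$$2KV_j=\mathbb E\sum_k(\theta_{(k)}-\theta'_{(k)})^2=4\,\mathbb E\iint_{s<t}(N(s)-N'(t))^+\,dt\,ds.$$

Fix $s=1-u$. In $(s,1]$, let $n_0$ count the shared entries, and let $n_1$ and $n_2$ count the unshared entries of $\theta$ and $\theta'$. Then $w=N(s)-N'(s)=n_2-n_1$. For $w>0$, the integral over $t$ is the sum of the distances from $s$ to the next $w$ entries of $\theta'$. Its conditional mean is $\sum_{i\le w}iu/(n_0+n_2+1)$, and (10) follows. ∎

The top level $V_0=\zeta^2/(6(K+1))$ is the average variance of the order statistics computed in [5]. The lowest nonzero level is $V_{K-1}=\zeta^2/(3K(K+3))$.

### B. Transition Region and Asymptotic Region

By (9), $\mathcal E>0$ exactly when $[K]$ is the unique maximizer of $F_P$. The next result therefore takes over where the staircase ends.

**Theorem 2.** *If $\Delta>0$, then*

$$\mathrm{MMSE}=M^{-\min\{\mathcal E,2\}+o(1)}.$$

*If $\Delta=0$, the same formula holds whenever $\mathcal E\le1$. In both cases, it is attained by stochastic maximum likelihood estimation on a grid, without knowledge of $\Sigma$.*

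**Theorem 3.** *If $\Delta>0$, then*

$$\mathrm{CRB}=(1+o(1))\,\frac{6\,\mathbb E\sec^2\theta_1}{\pi^2M^2TK}\sum_{k=1}^K\frac1{(GP^{-1}G)_{kk}}\asymp\frac1{M^2\ln M}.\tag{11}$$

*The ratio $\mathrm{MMSE}/\mathrm{CRB}$ tends to $1$ if $\liminf\mathcal E>2$, and to infinity if $\limsup\mathcal E<2$.*

The proofs are in Appendices A–C.

### C. Effect of Coherence

We compare $G$ with the diagonal matrix $G^{\rm in}$ and a positive semidefinite rank-one matrix $G^{\rm co}$, both having the same diagonal as $G$. They describe fully incoherent and fully coherent sources of the same powers. Superscripts mark the corresponding quantities. Let $\mathcal E^{(k)}$ be the exponent (7) when source $k$ is the only source.

**Theorem 4.**

1. *If the three versions of $F_P$ have unique maximizers, then $S^{\rm in}\subseteq S^*\subseteq S^{\rm co}$.*
2. *$\mathcal E\ge\mathcal E^{\rm in}=\min_k\mathcal E^{(k)}$.*
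3. *The leading term of (11) is largest for $G^{\rm in}$ and smallest for $G^{\rm co}$.*

*Proof.* Write $G_{kl}=g_k^{\mathrm H}g_l$. For $k\notin S$, the Schur complement and Woodbury formulas give

$$F_P(S\cup\{k\})-F_P(S)=\tau\big[G_{kk}-\ln(1+v_{k,S})\big]-1,\qquad v_{k,S}=g_k^{\mathrm H}\Big(I+\sum_{l\in S}g_lg_l^{\mathrm H}\Big)^{-1}g_k.$$

The quantity $v_{k,S}$ is nonincreasing in $S$, so $F_P$ is supermodular. Furthermore,

$$\frac{G_{kk}}{1+\mathrm{Tr}\,G_S}\le v_{k,S}\le G_{kk},\tag{12}$$

with equality on the left for $G^{\rm co}$ and on the right for $G^{\rm in}$. Thus $F_P-F^{\rm in}$ and $F^{\rm co}-F_P$ are nondecreasing set functions.

Suppose that $F_1$ is supermodular, $F_2-F_1$ is nondecreasing, and $S_1,S_2$ are the unique maximizers of $F_1,F_2$. Then

$$F_2(S_1\cup S_2)-F_2(S_2)\ge F_1(S_1\cup S_2)-F_1(S_2)\ge F_1(S_1)-F_1(S_1\cap S_2)\ge0.$$

Hence $S_1\subseteq S_2$, which proves part 1.

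For part 2, take $A$ and $C$ attaining $\mathcal E$ in (7) and (9). The Hadamard-Fischer inequality gives

$$F_C([K])-F_C([K]\setminus A)\ge\sum_{k\in A}F_C(\{k\}).$$

The positive part of this sum is at least that of its smallest term, say the $k$-th. Also $\mathrm{KL}(C,P)\ge\mathrm{KL}(C_{kk},P_{kk})$. Formula (9) for one source now gives $\mathcal E\ge\mathcal E^{(k)}$. For diagonal $G$, (6) gives $\mathcal E_{\{k\}}=\mathcal E^{(k)}$ for every $k$, which proves the equality.

Part 3 follows from (12) and the identity $(GP^{-1}G)_{kk}=G_{kk}-1+(1+v_{k,[K]\setminus\{k\}})^{-1}$. ∎

With many snapshots, the threshold is determined by the singletons in (7).

**Corollary 1.** *Let $\Delta>0$ and $\tau\to\infty$, and put*

$$\lambda=\tau\min_k\Big\{G_{kk}^2+2\sum_{l\ne k}|G_{kl}|^2\Big\}.$$

*Then $\mathrm{MMSE}/\mathrm{CRB}$ tends to $1$ if $\liminf\lambda>12$, and to infinity if $\limsup\lambda<12$.*

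*Proof.* Second order expansion in $G=O(\tau^{-1/2})$ gives

$$F_P(S)=\frac\tau2\|G_S\|_F^2-|S|+o(1),\qquad \tau E_A(\rho)=\frac{\rho\,c_A}{1+\rho}+o(1),\tag{13}$$

where $c_A=\frac\tau2(\|G\|_F^2-\|G_{[K]\setminus A}\|_F^2)$. In particular, $\lambda=2\min_kc_{\{k\}}$.

The function $c\mapsto\max_{0\le\rho\le1}\{\rho c/(1+\rho)-\rho\}$ is nondecreasing and equals $c/2-1$ for $c\ge4$. Thus $\limsup\lambda<12$ implies $\limsup\mathcal E<2$.

Conversely, let $n=|A|$. Since $\|G_A\|_F^2\le(\mathrm{Tr}\,G_A)^2\le n\sum_{k\in A}G_{kk}^2$,

$$\frac{n\lambda}2\le\sum_{k\in A}c_{\{k\}}=\tau\Big[\sum_{k\in A,\,l\notin A}|G_{kl}|^2+\|G_A\|_F^2-\frac12\sum_{k\in A}G_{kk}^2\Big]\le\frac{2n-1}n\,c_A.$$

Taking $\rho=1$ in (7) gives

$$\mathcal E_A\ge2+\frac{(n-1)(n-2)}{2n-1}+\frac{n^2(\lambda-12)}{4(2n-1)}+o(1).$$

The middle term is nonnegative for every integer $n\ge1$. Thus $\liminf\lambda>12$ implies $\liminf\mathcal E>2$, and Theorem 3 completes the proof. ∎

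## V. Comparison with the Explicit ZZB

The ZZB of [5] is the sum of a CRB term and a constant multiple of

$$P_{\rm L}=e^{Tw}\,\mathcal Q(\sqrt{2Tw})\prod_\gamma\Big(\frac{4(1+\gamma)}{(2+\gamma)^2}\Big)^T,\qquad w=\sum_\gamma\Big(\frac\gamma{2+\gamma}\Big)^2.$$

Here $\gamma$ runs over the eigenvalues of $G$, and $\mathcal Q$ is the standard normal tail. Since $Tw=O(\ell)$, (6) gives

$$P_{\rm L}=M^{-\tau E_{[K]}(1)+o(1)}.$$

Thus $P_{\rm L}$ corresponds to the single choice $A=[K]$, $\rho=1$ in (7), with the search cost $\rho|A|$ omitted. For $\Delta>0$ and $\tau\to\infty$, it falls below the CRB at $\tau\|G\|_F^2=8$.

Consider the hybrid model with $L$ coherent sources, $K-L$ incoherent sources and a common SNR $\eta$. The case $L=1$ is fully incoherent. Table II follows from Theorem 1, Corollary 1 and (13).

**Table II. Critical values of $T(M\eta)^2/\ln M$ for equal powers and $\tau\to\infty$**

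| Event | $L<K$ | $L=K$ |
|---|---|---|
| MMSE leaves $V_0$ | $2/L$ | $2/K$ |
| MMSE tends to zero | $2$ | $2/K$ |
| MMSE meets the CRB ($\Delta>0$) | $12$ | $12/(2K-1)$ |
| $P_{\rm L}$ falls below the CRB ($\Delta>0$) | $8/(L^2+K-L)$ | $8/K^2$ |

Coherence does bring the MMSE out of the *a priori* performance region earlier, by $5\log_{10}L$ dB. Full coherence also lowers the threshold of the asymptotic region, by $5\log_{10}(2K-1)$ dB. As long as one incoherent source remains, however, that threshold is the single source threshold, whatever $K$ and $L$ are.

*Example 1:* Take $K=5$, $L=3$ and $\zeta=120^\circ$ in Table II. For $\Delta=0$, (10) gives $V_3=77\zeta^2/5400$. The limiting root MMSE is therefore $20^\circ$ below the critical value $2/3$, about $14.3^\circ$ between $2/3$ and $2$, and zero above $2$.

For $\Delta>0$, the threshold read from $P_{\rm L}$ is too low by $5\log_{10}16.5\approx6.1$ dB. The corresponding gap is $0.9$ dB for one source and $4.4$ dB for five incoherent sources.

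## VI. Conclusions

For a large uniform linear array and a fixed number of Gaussian sources, we determined the plateaus of the ordered MMSE. Under a minimum separation, we also determined its transition exponent and its CRB threshold. The benefit of coherence suggested by the explicit ZZB is real, and it can be obtained without knowing the coherent coefficients. The suggested benefit of additional incoherent sources is a feature of the bound alone.

The results are asymptotic, and we make no accuracy claim for a particular array size. The estimators use an exhaustive $K$-dimensional search. For $\Delta=0$ and $\mathcal E>1$, nearly coincident sources can matter, and our proofs only place the exponent between $1$ and $\min\{\mathcal E,2\}$.

## Appendix A: Upper Bounds in Theorems 1 and 2

For a subspace $\mathcal V$ of dimension at most $2K$ with orthonormal basis $U$, define the score

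$$\mathcal D(\mathcal V)=\tau D(U^{\mathrm H}\hat RU).$$

Then $M^{\mathcal D(\mathcal V)}$ is the largest likelihood ratio of $U^{\mathrm H}X$ against pure noise, over all zero-mean Gaussian snapshot laws. In particular, $\mathcal D$ is nondecreasing in $\mathcal V$.

Place a grid of spacing $1/(M\ell)$ on the field of view. A *candidate* $\psi$ is a set of at most $K$ grid points with spacing at least $\ell/M$. Its score $\mathcal D(\psi)$ is that of the span of $B(\psi)$. This is the concentrated stochastic likelihood with known noise power and an unconstrained Hermitian source covariance.

Fix $\theta$ with spacing at least $3\ell/M$. All estimates below are uniform in such $\theta$. The excluded values have prior probability $O(\ell/M)$ if $\Delta=0$, and probability zero for large $M$ if $\Delta>0$.

From now on, let $U$ be the orthonormalization of $B(\theta)$. Let $U_S$ consist of its columns in $S$, let $\mathcal W_S$ be their span, and put $\mathcal W=\mathcal W_{[K]}$. By (3), the columns of $Y=U^{\mathrm H}X$ have covariance

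$$\tilde P=P+O(\tau^{-1/2}/\ell).$$

### 1) Adding noise directions

Let $\mathcal N\perp\mathcal W$ be a deterministic subspace of dimension at most $K$. Add an orthonormal basis of $\mathcal N$ to $\mathcal W_S$ one vector at a time. Each new data row is $\mathcal{CN}(0,I_T)$ and is independent of $Y$ and of the earlier rows.

Suppose that $i$ rows are present. The Gram determinant is multiplied by the squared distance of the new row from their span, so $\ell\mathcal D$ increases by

$$g_i+g_{T-i}-T-T\ln(g_{T-i}/T).$$

Conditionally on the past, $g_i$ and $g_{T-i}$ are independent Gamma variables with the indicated shapes. For fixed $0<s<1$, the moment generating function of this increment at $s$ is

$$\frac{(T/e)^{sT}\,\Gamma((1-s)T-i)}{(1-s)^{(1-s)T}\,\Gamma(T-i)}\longrightarrow(1-s)^{-i-1/2}$$

by Stirling's formula. Hence, for large $M$ and every $z$,

$$\Pr\{\mathcal D(\mathcal W_S\oplus\mathcal N)-\mathcal D(\mathcal W_S)\ge z\mid Y\}\le c_sM^{-sz}.\tag{14}$$

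### 2) Scores of the candidates

Let $S(\psi)$ be the set of $k$ such that $\theta_k$ is within $\ell/M$ of a point of $\psi$. Then $|\psi|\ge|S(\psi)|$. At most $M^{j-|S|+o(1)}$ candidates have $|\psi|=j$ and $S(\psi)=S$.

Let $\mathcal N_\psi$ be the projection of the span of $B(\psi)$ onto $\mathcal W^\perp$, and put

$$\xi_\psi=\mathcal D(\mathcal W_{S(\psi)}\oplus\mathcal N_\psi)-\mathcal D(\mathcal W_{S(\psi)}).$$

Let $\Omega$ be the event that $\mathcal D(\mathcal W\oplus\mathcal N_\psi)\le c_1$ for all candidates. For a large constant $c_1$, we have $\Pr(\Omega^c)=O(M^{-3})$. To see this, apply the calculation of step 1 to the white rows of $\tilde P^{-1/2}Y$. Their sample covariance is regular outside an event of probability $M^{-3}$, and hence so is $YY^{\mathrm H}/T$. The remaining increments are controlled by (14) and a union bound.

On $\Omega$, the compression of $\hat R$ to each $\mathcal W\oplus\mathcal N_\psi$ is regular. By (4), two of its subspaces whose orthonormal bases differ by $O(1/\ell)$ have scores that differ by $O(1/\ell)$.

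Let $S=S(\psi)$ and $A=[K]\setminus S$. By (3), the matrix $(I-U_AU_A^{\mathrm H})B(\psi)$ is within $O(1/\ell)$ of the nearly orthonormal matrix $B(\psi)$. Its columns lie in $\mathcal W_S\oplus\mathcal N_\psi$. Also, by (2) and (3), rounding $\theta_S$ to the grid gives a candidate $\psi_S$ with $B(\psi_S)=U_S+O(1/\ell)$. Consequently, on $\Omega$,

$$\mathcal D(\psi)\le\mathcal D(\mathcal W_{S(\psi)})+\xi_\psi+o(1),\qquad \mathcal D(\psi_S)=\mathcal D(\mathcal W_S)+o(1).\tag{15}$$

### 3) Theorem 1

Put $\delta=\varepsilon/(2K)$, and let $\hat\psi$ maximize $\mathcal D(\psi)-(1+\delta)|\psi|$.

The sample covariance of $Y$ differs from $\tilde P$ by $O_p(T^{-1/2})$. By (4), $\mathcal D(\mathcal W_S)=\tau D(P_S)+o_p(1)$. By (14) with $s$ close to one, with probability tending to one all candidates satisfy

$$\xi_\psi\le|\psi|-|S(\psi)|+\delta/2.$$

By (15), the objective at $\psi$ is then at most

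$$F_P(S(\psi))-\delta|\psi|+\delta/2+o_p(1),$$

while at $\psi_{S^*}$ it equals $F_P(S^*)-\delta|S^*|+o_p(1)$. Since $\delta(K+\frac12)<\varepsilon$, we obtain $S(\hat\psi)=S^*$ and $|\hat\psi|=|S^*|$ with probability tending to one.

The prior is exchangeable. Hence the conditional mean of the ordered vector given $\theta_{S^*}$ is a function of the ordered entries of $\theta_{S^*}$, and its MSE is $V_{|S^*|}$. Approximate this function in $L^2$ by a bounded uniformly continuous function, and apply the approximation to $\hat\psi$. This gives $\limsup\mathrm{MMSE}\le V_{|S^*|}$.

### 4) Theorem 2

Now let $\hat\psi$ maximize $\mathcal D(\psi)$ subject to $|\psi|=K$. If $S(\hat\psi)=[K]$, every ordered error is at most $\ell/M$.

Fix $S\ne[K]$, and put $A=[K]\setminus S$ and $Z=\mathcal D(\mathcal W)-\mathcal D(\mathcal W_S)$. On $\Omega$ we have $0\le Z\le c_1$. By (15), the event $S(\hat\psi)=S$ then requires $\xi_\psi\ge Z-o(1)$ for one of $M^{|A|+o(1)}$ candidates. Conditioning on $Y$ and using (14), we obtain, for every $\rho\in[0,1]$,

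$$\begin{aligned}\Pr\{S(\hat\psi)=S,\ \Omega\}&\le\mathbb E\big[\mathbf 1\{Z\le c_1\}\min\{1,M^{|A|-sZ+o(1)}\}\big]\\&\le M^{(1-s)c_1+\rho|A|+o(1)}\,\mathbb E\,M^{-\rho Z}.\end{aligned}$$

Take $q_\rho$ from Property 1, with $\tilde P$ in place of $P$. Combining its conditional law with the Gaussian marginal that maximizes the likelihood of $Y_S$ gives an admissible Gaussian law for $Y$. Therefore

$$M^Z\ge\prod_{t=1}^T\frac{q_\rho(y_A(t)\mid y_S(t))}{\phi(y_A(t))}.$$

Identity (8), together with the analogue of (4) for $E_A$, now gives $\mathbb E\,M^{-\rho Z}\le M^{-\tau E_A(\rho)+o(1)}$. We optimize over $\rho$, sum over $S$, and use that $s<1$ is arbitrary. The result is

$$\Pr\{S(\hat\psi)\ne[K]\}\le M^{-\mathcal E+o(1)}+O(M^{-3}).\tag{16}$$

Thus the MSE is at most $M^{-\min\{\mathcal E,2\}+o(1)}$, with an additional term $O(\ell/M)$ when $\Delta=0$. ∎

## Appendix B: Lower Bounds in Theorems 1 and 2

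### 1) Reduction to orthogonal beams

A *box* is a product $I_1\times\dots\times I_K$ of pairwise disjoint closed intervals that lies in the support of the prior. Condition on a fixed box. Split each $I_k$ into $N=3\lfloor M/\ell\rfloor$ equal cells, and reveal the offset of $\theta_k$ within its cell. The cell indices $m_k$ remain independent and uniform.

The $KN$ possible angles have spacing at least $c\ell/M$. Replace their steering matrix by its orthonormalization. By (3), this changes each covariance $R\succeq I$ into some $R'$, where $R'-R$ has rank at most $2K$ and norm $O(\tau^{-1/2}/\ell)$.

Let $\lambda_i$ be the eigenvalues of $R^{-1}R'$. For every fixed $\alpha>1$, the two data laws satisfy

$$\mathbb E_R\Big(\frac{d\mathbb P_{R'}}{d\mathbb P_R}\Big)^\alpha=\prod_i\Big(\frac{\lambda_i^{1-\alpha}}{\alpha+(1-\alpha)\lambda_i}\Big)^T=e^{O(T\sum_i(\lambda_i-1)^2)}=1+o(1).$$

Hence they are $o(1)$ apart in total variation. By Hölder's inequality, every event $\mathcal F$ determined by the indices and the data satisfies

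$$\mathbb P'(\mathcal F)\le(1+o(1))\,\mathbb P(\mathcal F)^{1-1/\alpha},\tag{17}$$

where $\mathbb P$ and $\mathbb P'$ refer to the true and orthogonal models. These estimates are uniform in the offsets, and they also hold when some sources are switched off.

In the orthogonal model, the data reduce to $KN$ rows $y_{k,i}\in\mathbb C^T$. The rows $(y_{k,m_k})_k$ form $T$ samples of $\mathcal{CN}(0,P)$, and all other rows are independent white noise.

### 2) A second moment estimate

Let $C$ be regular. In this appendix, $q$ and $p$ are the $T$-sample densities of $\mathcal{CN}(0,C)$ and $\mathcal{CN}(0,P)$, viewed as functions of $K$ rows. Fix $S\ne[K]$ and $A=[K]\setminus S$. For nonempty $A'\subseteq A$, put

$$\Lambda_{A'}=\frac{q(y_{A'}\mid y_S)}{\phi(y_{A'})},\qquad r=\max_{\emptyset\ne A'\subseteq A}\{F_C(S\cup A')-F_C(S)\}.$$

Let $\mathcal T$ be the set on which

$$\Lambda_{A'}\le M^{|A'|+r+\ell^{-1/4}}\ \text{ for all }A',\qquad q/p\le M^{\tau\mathrm{KL}(C,P)+\ell^{-1/4}}.$$

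Under $q$, each logarithm has variance $O(\ell)$, and its mean lies at least $\ell^{3/4}$ below the logarithm of the stated limit. By Chebyshev's inequality, $q(\mathcal T)\to1$.

Define a reference law as follows. The rows $y_S$ are drawn from $q$, and each $k\in A$ has $n$ independent white rows, where $n$ is $N$ or $N/3$. Put

$$Z=n^{-|A|}\sum_{m\in[n]^A}(\Lambda_A\mathbf 1_{\mathcal T})\big(y_S,(y_{k,m_k})_{k\in A}\big).$$

Then $z=\mathbb E[Z\mid y_S]=q(\mathcal T\mid y_S)\le1$, and $\mathbb Ez\to1$.

Given $y_S$, two summands that share no row are independent. A fraction at most $n^{-|A'|}$ of the pairs share exactly the rows in $A'$. Given these shared rows as well, the two summands are independent with common mean $\Lambda_{A'}\,q(\mathcal T\mid y_{S\cup A'})$. This mean is at most $M^{|A'|+r+o(1)}$, and its expectation given $y_S$ is at most one. Since $n=M^{1+o(1)}$, summing over $A'$ gives

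$$\mathrm{Var}(Z\mid y_S)\le M^{r+o(1)}.\tag{18}$$

### 3) Theorem 1

We may assume $S^*\ne[K]$. Take $C=P$, $S=S^*$ and $n=N$, so that $r\le-\varepsilon$. By (18), $Z\to1$ in $L^1$.

Let $\bar Z$ be the same sum without the indicator. Given $m_S$, it is the likelihood ratio between the orthogonal model and that model with the sources in $A$ switched off. Since $\bar Z\ge Z$ and $\mathbb E\bar Z=1$, we also have $\bar Z\to1$ in $L^1$. By step 1, given the box and $\theta_S$, switching off the sources in $A$ changes the true law of $X$ by $o(1)$ in total variation.

Cover all but a fraction $\delta$ of the prior by finitely many nonoverlapping boxes with sides at most $\delta$. We may restrict to estimators with values in the field of view. Ordering is 1-Lipschitz, so on these boxes the loss is a bounded function of the box and $X$, up to $O(\delta)$. Switching off $A$ therefore changes the MSE of any such estimator by $O(\delta)+o(1)$.

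Once $A$ is switched off, $X$ depends on $\theta$ only through $\theta_S$, and the MSE is at least $V_{|S|}$. Letting $\delta\to0$ gives $\liminf\mathrm{MMSE}\ge V_{|S^*|}$.

### 4) Theorem 2

Take a set $A_0$ and a regular $C$ attaining $\mathcal E$ in (7) and (9). Choose $S$ to maximize $F_C$ among the proper subsets of $[K]$, and put $A=[K]\setminus S$. Then

$$r^+=\big(F_C([K])-F_C(S)\big)^+\le\big(F_C([K])-F_C([K]\setminus A_0)\big)^+,$$

so that $\tau\mathrm{KL}(C,P)+r^+\le\mathcal E$.

Fix a box with $I_1<\dots<I_K$, and reveal $m_S$. Under the hypothesis $\mathcal H_0$, every $\theta_k$ with $k\in A$ lies in the first third of $I_k$. Under $\mathcal H_1$, every such $\theta_k$ lies in the last third. The two hypotheses have equal prior probabilities, which are bounded below. For $k\in A$, an estimate of $\theta_{(k)}=\theta_k$ with error below $|I_k|/6$ decides between them. Hence the MMSE is at least a constant times the minimum error probability of this test.

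Apply step 2 with $n=N/3$ to the first and last thirds. This gives variables $Z_0$ and $Z_1$ that are independent and identically distributed given $y_S$. In the orthogonal model, the definition of $\mathcal T$ shows that the density of $\mathcal H_i$ with respect to the reference law is at least $M^{-\tau\mathrm{KL}(C,P)-o(1)}Z_i$.

Write $Z_0Z_1=\min(Z_0,Z_1)\max(Z_0,Z_1)$. With all expectations conditional on $y_S$, the Cauchy-Schwarz inequality gives

$$z^4\le\mathbb E\min(Z_0,Z_1)\ \mathbb E[Z_0Z_1(Z_0+Z_1)]=2z\,\mathbb EZ_0^2\ \mathbb E\min(Z_0,Z_1).$$

The minimum error probability is half the integral of the smaller density. By (18), it is therefore at least

$$M^{-\tau\mathrm{KL}(C,P)-o(1)}\,\frac{\mathbb Ez^3}{4(1+M^{r+o(1)})}\ge M^{-\mathcal E-o(1)}.$$

Since $\mathcal E=O(1)$ and $\alpha$ in (17) is arbitrary, the same bound holds in the true model. Thus $\mathrm{MMSE}\ge M^{-\mathcal E-o(1)}$. The remaining bound $\mathrm{MMSE}\ge M^{-2-o(1)}$, needed for $\Delta>0$, follows from step 1 of Appendix C. ∎

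## Appendix C: Proof of Theorem 3

Let $\Delta>0$, and put

$$\bar G=\sqrt\tau\,G,\qquad W=P^{-1}\bar G,\qquad \omega_k=(\bar GW)_{kk},\qquad \nu_k=\frac{\|\dot b(\theta_k)\|^2}{M^2}=\frac{\pi^2\cos^2\theta_k}{12}(1-M^{-2}).$$

Both $\omega_k$ and $\nu_k$ are bounded away from zero and infinity. All estimates below are uniform on the support of the prior.

### 1) The CRB and the lower bound

The central phase reference gives $b^{\mathrm H}\dot b=0$. By the separation, the $2K$ vectors $b(\theta_k)$ and $\dot b(\theta_k)/(M\sqrt{\nu_k})$ are orthonormal up to $O(1/M)$. Let $e_k$ be the $k$-th coordinate vector. Substituting

$$\frac{\partial R}{\partial\theta_k}=\dot b(\theta_k)e_k^{\mathrm T}GB^{\mathrm H}+BGe_k\dot b(\theta_k)^{\mathrm H}$$

into the definition of $J$ gives

$$J=2M^2\ell\,\big(\mathrm{diag}[\nu_k\omega_k]+o(1)\big),$$

and (11) follows.

The van Trees inequality [22] states that, for a scalar parameter with a smooth compactly supported prior density $f$, every estimator has MSE at least $(\mathbb EJ+\int f'^2/f)^{-1}$.

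Cover all but a fraction $\delta$ of the prior by small boxes, as in Appendix B. Within a box, the ordering is known. To bound the error in $\theta_k$, reveal the other coordinates. Apply the inequality with a fixed $f$ of finite information that is at most $1+\delta$ times the uniform density on $I_k$. Summing over coordinates and boxes, and then letting $\delta\to0$, gives $\mathrm{MMSE}\ge(1-o(1))\,\mathrm{CRB}$.

If $\limsup\mathcal E<2$, then (11) and the lower bound of Appendix B show that the ratio diverges.

### 2) A local refinement

Assume $\liminf\mathcal E>2$, and start from the estimate $\hat\psi$ in (16). The event $S(\hat\psi)\ne[K]$ contributes $o(\mathrm{CRB})$ to the MSE of any bounded estimator.

Outside this event, the search interval of radius $\ell/M$ around each point of $\hat\psi$ contains one true DOA. The construction below is invariant under relabeling, so we index these intervals by the DOAs they contain. Define

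$$h(\alpha,\alpha')=\sqrt\tau\,b(\alpha)^{\mathrm H}(\hat R-I)b(\alpha')=\sum_{k,l}\chi(\alpha,\theta_k)\bar G_{kl}\chi(\theta_l,\alpha')+\mathsf n(\alpha,\alpha'),$$

where $\mathsf n(\alpha,\alpha')=\sqrt\tau\,b(\alpha)^{\mathrm H}(\hat R-R)b(\alpha')$. From here on, derivatives are taken with respect to $M\alpha$ and $M\alpha'$, and $\partial_1$ denotes the first of these.

By (2), each derivative of $\mathsf n$ of fixed order is $\sqrt\tau$ times an average of $T$ independent centered variables with bounded moments. Its $L^{60}$ norm is therefore $O(\ell^{-1/2})$.

In the scaled variables, the region where each argument is within $2\ell/M$ of a true DOA is covered by $O(\ell^2)$ unit squares. Put $\mu=\ell^{-2/5}$. Apply Sobolev's inequality on each square and then Markov's inequality. Outside an event of probability $O(\ell^2\ell^{-6})=O(\ell^{-4})$, the function $\mathsf n$ and its derivatives up to order two are bounded by $\mu$ on this region. We work outside that event.

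Let $\tilde\theta_k$ maximize $h(\alpha,\alpha)$ on the $k$-th search interval. On this interval, $h(\alpha,\alpha)$ equals $\bar G_{kk}\chi(\alpha,\theta_k)^2$ plus a remainder whose value and derivative are $O(\mu)$. Put $d=\min\{1,M|\tilde\theta_k-\theta_k|\}$. Comparing $\tilde\theta_k$ with $\theta_k$ and using (2) gives $cd^2\le O(\mu)\,d$. Hence

$$M(\tilde\theta_k-\theta_k)=O(\mu).$$

It follows that $h(\tilde\theta_k,\tilde\theta_l)=\bar G_{kl}+O(\mu)$. Substitution gives estimates $\tilde W$, $\tilde\omega_k$ and $\tilde\nu_k$ with errors $O(\mu)$. Taylor's formula also gives

$$\partial_1h(\tilde\theta_k,\tilde\theta_l)=-\nu_kM(\tilde\theta_k-\theta_k)\bar G_{kl}+\partial_1\mathsf n(\theta_k,\theta_l)+O(\mu^2).$$

Define

$$\hat\theta_k=\tilde\theta_k+\frac{\mathrm{Re}\sum_l\partial_1h(\tilde\theta_k,\tilde\theta_l)\tilde W_{lk}}{M\tilde\nu_k\tilde\omega_k},$$

clipped to its search interval, and set $\hat\theta_k=\tilde\theta_k$ if the expression is undefined. Before clipping, which cannot increase the error,

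$$M(\hat\theta_k-\theta_k)=\frac{\sqrt\tau\,\mathrm{Re}\{u^{\mathrm H}(\hat R-R)v\}}{\nu_k\omega_k}+O(\mu^2),\qquad u=\frac{\dot b(\theta_k)}M,\quad v=BWe_k.\tag{19}$$

### 3) Its MSE

We have $u^{\mathrm H}Ru=\nu_k+o(1)$, $v^{\mathrm H}Rv=\omega_k+o(1)$ and $u^{\mathrm H}Rv=o(1)$. The numerator in (19) is centered, with variance

$$\frac\tau{2T}\Big[(u^{\mathrm H}Ru)(v^{\mathrm H}Rv)+\mathrm{Re}\{(u^{\mathrm H}Rv)^2\}\Big]=\frac{\nu_k\omega_k+o(1)}{2\ell}.$$

The remainder in (19) satisfies $\mu^2=o(\ell^{-1/2})$. On the excluded event of probability $O(\ell^{-4})$, clipping keeps the error below $2\ell/M$, which contributes $o(1/(M^2\ell))$.

The mean square error in $\theta_k$ is thus at most $(1+o(1))/(2M^2\ell\,\nu_k\omega_k)$. Ordering does not increase the total squared error. Averaging over $k$ and over the prior gives $\mathrm{MMSE}\le(1+o(1))\,\mathrm{CRB}$. ∎
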